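# SPARSE RANKING REGRESSION: NEARLY QUADRATICALLY MANY QUERIES PRESERVE THE PLACKETT-LUCE LIKELIHOOD RATIO

Claude

*Autonomous unpublished manuscript*

A dataset of $K$-way rankings of $n$ samples can involve $\binom nK$ distinct queries. We prove that, for Plackett-Luce regression, $\tilde O(n^2/\varepsilon^2)$ of them suffice whenever the featureless maximum likelihood scores exist. Once reweighted and given soft labels from those scores, these queries reproduce the log-likelihood ratio of *every* score vector, relative to that maximum, within a factor $1\pm\varepsilon$. The guarantee therefore covers all regression models at once, including deep networks. The size does not depend on $K$, on the number of observations, or on the range of the scores. Among reweightings it is optimal up to logarithms for $n^{-1/2}\le\varepsilon\le1/4$. If all fitted choice probabilities are at least $1/\beta$, then $\tilde O(\beta n/\varepsilon^2)$ queries suffice. For worst-case models, interaction between the data and the model cannot reduce communication below $\Omega(n\min\{\beta,n\})$ bits.

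For complete rankings, the queries can even be selected before any label is seen. Every design has a reweighting with $\tilde O(n^2/\varepsilon^2)$ distinct queries that preserves all Kullback-Leibler divergences and all Fisher information matrices of the model. If only the top $q<K$ samples are reported, the worst-case size is $\tilde\Theta(n^{K-q+1})$ for fixed $K$ and $\varepsilon$.

Additional Key Words and Phrases: Plackett-Luce, ranking regression, sparsification, experimental design, communication complexity

## 1 INTRODUCTION

Ranking regression fits a function that maps the features of a sample to a Plackett-Luce score, using rankings of subsets of the samples as supervision. The supervision can be far larger than the data it describes: fifty samples already admit over two million five-way queries, and each ranking adds terms to the training objective.

Yıldız et al. [2022] address this imbalance by separating the rankings from the regressor. Their method alternates, through the Alternating Directions Method of Multipliers (ADMM), between a spectral update of the scores and a regression step over the $n$ samples. It is fast in experiments. However, each spectral update rereads all observations, and the convergence guarantee concerns stationary points of the affine model, under assumptions on the iterates. They also observe that a single round, which estimates the scores and then regresses on them, loses accuracy. They close by asking which of the exponentially many rankings should be solicited, in particular for deep models.

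Both the training problem and the solicitation problem raise the same question: *how many queries are needed to stand in for all of them, if nothing is assumed about the model?* A sufficiently large network can output any score vector on the training set. An answer must thus hold uniformly over all scores, however badly conditioned.

Our main technical contribution is a sparsification theorem for the set functions $\min\{v^+(A),v^-(A)\}$, which measure the cancellation in the sum $\sum_{i\in A}v_i$ (Theorem 3.2). Kullback-Leibler (KL) divergences between Plackett-Luce models are positive mixtures of such functions. We obtain the following results.

- **One round suffices for every model.** Suppose that the featureless maximum likelihood estimate exists. We use it to replace the dataset by $\tilde O(n^2/\varepsilon^2)$ softly labeled queries, which preserve the excess negative log-likelihood of every score vector within $1\pm\varepsilon$. When the fitted choice probabilities are at least $1/\beta$, we need only $\tilde O(\beta n/\varepsilon^2)$ queries (Theorem 3.3).
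- **Queries can be chosen without labels or a model.** Every design for complete rankings has a reweighting on $\tilde O(n^2/\varepsilon^2)$ distinct queries with nearly the same budget and nearly the same information at every score vector. For top-$q$ feedback and fixed $K$, the exponent $2$ becomes $K-q+1$ (Theorem 3.5).
- **The bounds are nearly tight.** For reweightings, the exponents are optimal, and so is $n^2/\varepsilon^2$ for $n^{-1/2}\le\varepsilon\le 1/4$ (Theorem 3.6). A method that keeps the data and an arbitrary model apart must, in the worst case, exchange $\Omega(n\min\{\beta,n\})$ bits, however many rounds it uses (Theorem 3.7).

Here $\tilde O$ hides factors polylogarithmic in $n/\varepsilon$. The bound involving $\beta$ also hides a polylogarithmic dependence on the number of observations. Our results reduce the size of the training objective; they do not make a non-convex model easy to optimize. The design result counts distinct queries, and does not reduce the number of labels.

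Sec. 2 covers earlier work and notation, Sec. 3 states the results, and Sec. 4 lists open questions. The proofs are in the appendices.

## 2 RELATED WORK AND TECHNICAL PRELIMINARY

### 2.1 Related Work

**Spectral Ranking.** Maystre and Grossglauser [2015] characterize the featureless maximum likelihood scores as the stationary distribution of a Markov chain. Yıldız et al. [2022] extend this characterization to penalized objectives. We take from them the idea of separating the scores from the regressor. Our regression step uses a sparse set of queries in place of their per-sample penalty, and is performed once.

**Coresets and Sparsified Losses.** Coresets for logistic regression [Huggins et al. 2016; Munteanu et al. 2018] approximate the total loss. On noisy data, their error bound grows linearly with the number of observations. We approximate the loss *minus its minimum*, which is a stronger requirement.

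The closest work is that of Jambulapati et al. [2024]. They sparsify sums of approximately symmetric univariate functions of linear forms, and apply this to Bregman divergences. Their framework covers pairwise comparisons with bounded $\beta$. Theorem 3.3(b) treats arbitrary $K$ with linear dependence on $\beta$. Its proof borrows their Lipschitz condition on the square root of the loss and their treatment of extreme scales. Theorems 3.3(a) and 3.5 assume no symmetry and no bound on the scores.

**Graph and Hypergraph Sparsification.** Near its minimum, our objective is a Laplacian quadratic form, which Spielman and Srivastava [2011] sparsify using effective resistances. At infinity it becomes a directed hypergraph cut function. Such cuts have sparsifiers of size $\tilde O(n^2/\varepsilon^2)$ [Khanna et al. 2024; Oko et al. 2023]. Cuts of $\beta$-balanced digraphs have sparsifiers of size $\tilde\Theta(\beta n)$ at constant accuracy [Cen et al. 2021]. These results explain the sizes in Theorem 3.3, but they concern only the two limits. Bao et al. [2026] treat general nonnegative submodular sums. The functions in Theorem 3.2 are neither submodular in $A$ nor convex in $v$.

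We adapt two devices from this literature: passing from vertices to pairs [Khanna et al. 2024], and balancing hyperedge weights over pairs [Chen et al. 2020; Lee 2023]. Our chaining argument follows Rudelson [1999], and our random rounding is a form of Maurey's empirical method [Pisier 1981].

**Experimental Design for Rankings.** Guo et al. [2018], Mukherjee et al. [2024] and Thekumparampil et al. [2025] select queries for a given linear feature model. One information matrix can always be matched with $O(n^2)$ queries, by Carathéodory's theorem. That argument does not give a design valid for all parameter values. Indeed, in nonlinear models, optimal Bayesian and maximin designs can have unbounded support [Braess and Dette 2007]. Goswami [2026] shows that the Fisher information of a complete ranking is within a factor $K-1$ of that of its pairs, at every score vector. Theorem 3.5 achieves a factor $1\pm\varepsilon$, for divergences as well as Fisher information, with a size independent of $K$.

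### 2.2 Technical Preliminary

*2.2.1 The Plackett-Luce Model.* Samples are indexed by $[n]$, and a *query* is a set $A\subseteq[n]$ with $|A|\ge2$. For $v\in\mathbb R^n$ we write $v(A)=\sum_{i\in A}v_i$, and $v^+,v^-\ge0$ for the positive and negative parts of $v$.

Scores are vectors $\pi\in(0,\infty)^n$. A maximal choice from $A$ has distribution $\pi_A=(\pi_i/\pi(A))_{i\in A}$. A ranking is generated by repeatedly choosing a sample and removing it. We set
$$D_A(\pi,\pi')=\mathrm{KL}(\pi_A\,\|\,\pi'_A).$$

*2.2.2 Designs and Sampling.* A *design* $w$ assigns nonnegative weights, not all zero, to queries. Its *size* is the number of queries of positive weight. A *reweighting* of $w$ is a design whose support lies in that of $w$. For a set function $g$, let $\langle w,g\rangle=\sum_Aw_Ag(A)$. We write $a\approx_\varepsilon b$ for $|a-b|\le\varepsilon b$, and take $\varepsilon\in(0,1/2)$ throughout.

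Let $\tau_A>0$ be given on the support of $w$, with sum $T$. *Sampling $M$ queries by $\tau$* means drawing $A_1,\dots,A_M$ independently with probabilities $\tau_A/T$, and giving the $k$-th draw the weight
$$u_k=\eta\,w_{A_k}/\tau_{A_k},\qquad \eta=T/M.\tag{1}$$
The resulting design $\tilde w$ has expectation $w$. The letter $C$ denotes absolute constants, and logarithms in asymptotic bounds are taken to be at least $1$.

## 3 SPARSE RANKING REGRESSION

### 3.1 Problem Formulation: Preserving the Likelihood Ratio

After rankings are broken into maximal choices, a dataset takes the form $\mathcal D=\{(c_\ell,A_\ell)\}_{\ell=1}^m$, with $c_\ell\in A_\ell$ and $|A_\ell|\le K$. Its negative log-likelihood is
$$\mathcal L(\pi)=\sum_{\ell=1}^m\log\frac{\pi(A_\ell)}{\pi_{c_\ell}}.$$
The labels need not follow the Plackett-Luce model. We use only the standard condition for the existence of a minimizer.

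**Assumption 3.1.** *The digraph on $[n]$ with an arc $j\to c_\ell$ for every $\ell$ and every $j\in A_\ell\setminus\{c_\ell\}$ is strongly connected.*

Under this assumption, $\mathcal L$ has a minimizer $\pi^*$, unique up to scale [Hunter 2004; Maystre and Grossglauser 2015]. Define the *excess loss* and the *imbalance* by
$$\mathcal E(\pi)=\mathcal L(\pi)-\mathcal L(\pi^*),\qquad \beta=\max_\ell\max_{i\in A_\ell}\frac{\pi^*(A_\ell)}{\pi^*_i}.$$

We identify a regression model with the set $\Pi$ of score vectors that it can output on the training samples. Training minimizes $\mathcal E$ over $\Pi$.

The distinction between $\mathcal E$ and $\mathcal L$ matters. If the model is correct and a fixed design is replicated, then $\mathcal L$ at the true scores grows linearly in $m$, while $\mathcal E$ stays of order $n$ by Wilks' theorem. An error of $\varepsilon\mathcal L$ would eventually exceed all statistically relevant differences between models. We therefore ask for an error of $\varepsilon\mathcal E$.

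### 3.2 Key Technical Result: Sparsifying Cancellation

We start from two identities, proved in Appendix B. The first is the Pythagorean identity for exponential families. The second is a case of the representation of divergences by Bayes risks [Liese and Vajda 2006].

**Lemma 3.1.** *Under Assumption 3.1, let $w_A$ be the number of observations with query $A$. Then, for all scores $\pi$,*
$$\mathcal E(\pi)=\sum_Aw_AD_A(\pi^*,\pi).\tag{2}$$
*Moreover, for all scores $\pi,\pi'$ and every query $A$,*
$$\pi(A)\,D_A(\pi,\pi')=\int_0^\infty\min\big\{(\pi'-s\pi)^+(A),\,(\pi'-s\pi)^-(A)\big\}\,\frac{ds}{s^2}.\tag{3}$$

It is thus enough to preserve the integrand in (3). To cover partial rankings too, fix an integer $r\in[2,n]$. For $S\subseteq[n]$ and $v\in\mathbb R^n$ vanishing outside $S$, define
$$g_{S,v}(A)=\mathbb 1\big[|A\cap S|\ge r\big]\,\min\{v^+(A),v^-(A)\}.$$
When $r=2$, the indicator is redundant.

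Let $w$ be a design whose queries have at least $r$ samples, and put $N=\binom nr$ and $W=\sum_Aw_A$. Split each weight $w_A$ into nonnegative shares $z_{A,I}$, one for each $r$-element subset $I\subseteq A$. The *load* of $I$ is $d_I=\sum_Az_{A,I}$. Choose the shares to maximize $\sum_I\log d_I$, where $I$ ranges over the $r$-sets contained in a query of positive weight. Set
$$\tau_A=\frac{w_A}{\min_{I\subseteq A}d_I}+\frac{Nw_A}{W}.\tag{4}$$

**Theorem 3.2.** *Sampling $M=O\big(\varepsilon^{-2}rN\log^4(nN/\varepsilon)\big)$ queries by (4) yields, with probability at least $0.9$, a design $\tilde w$ such that $\sum_A\tilde w_A\approx_\varepsilon W$ and*
$$\langle\tilde w,g_{S,v}\rangle\approx_\varepsilon\langle w,g_{S,v}\rangle\qquad\text{for all }S\text{ and }v.$$

The proof is in Appendix C. It rounds $v$ randomly to a grid. The rounded vector may have many nonzero entries, but an entry matters only if it shares a query with an entry of the opposite sign. The loads show that few entries do so. This gives a short description of $g_{S,v}$ at each accuracy, regardless of the query sizes.

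### 3.3 One-Round Algorithm for Arbitrary Models

Theorem 3.2 provides one sampling rule. A second rule is better when $\beta$ is small. Give each pair $i\ne j$ the conductance
$$c_{ij}=\sum_{A\ni i,j}w_A\frac{\pi_i^*\pi_j^*}{\pi^*(A)^2}.\tag{5}$$
Let $R_{ij}$ denote effective resistance in this network. Let $\rho_A$ be any number between $\max_{i,j\in A}R_{ij}$ and twice that value.

> **Algorithm 1** Sparse Ranking Regression
>
> 1. Compute the featureless scores $\pi^*$ and the multiplicities $w_A$.
> 2. Compute $\tau$ by one of two rules. *Rule (a):* apply (4), with $r=2$, to the design $w_A/\pi^*(A)$. *Rule (b):* set $\tau_A=w_A\rho_A$.
> 3. Obtain $\tilde w$ from $w$ by sampling $M$ queries by $\tau$.
> 4. Fit the model to $\tilde{\mathcal E}(\pi)=\sum_A\tilde w_AD_A(\pi^*,\pi)$.

Up to an additive constant, $\tilde{\mathcal E}$ is a weighted cross-entropy loss with soft labels $\pi_A^*$. Like $\mathcal L$, it is convex in $\log\pi$. Steps 1–3 use neither the features nor the model.

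**Theorem 3.3.** *Under Assumption 3.1, there is a reweighting $\tilde w$ of $w$ such that*
$$\tilde{\mathcal E}(\pi)\approx_\varepsilon\mathcal E(\pi)\qquad\text{for all }\pi\in(0,\infty)^n,\tag{6}$$
*whose size is at most the smaller of*

*(a) $O\big(\varepsilon^{-2}n^2\log^4(n/\varepsilon)\big)$, and*

*(b) $O\big(\varepsilon^{-2}\beta n\log m\,\log^3(\varepsilon^{-1}n\log m)\big)$.*

*Rule (a) attains bound (a) with probability at least $0.9$. If $\beta\le n$ and $\varepsilon\ge1/m$, Rule (b) attains bound (b) with probability at least $0.9$.*

The proof is in Appendix D. Applying (6) twice gives the guarantee for regression.

**Corollary 3.4.** *Suppose that (6) holds, and let $\Pi$ be any nonempty set of score vectors. If $\hat\pi\in\Pi$ satisfies $\tilde{\mathcal E}(\hat\pi)\le\inf_\Pi\tilde{\mathcal E}+\gamma$, then*
$$\mathcal L(\hat\pi)-\inf_\Pi\mathcal L\le\frac{2\varepsilon}{1-\varepsilon}\inf_\Pi\mathcal E+\frac{\gamma}{1-\varepsilon}.$$

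The cost of sparsification is thus a small fraction of the model's own lack of fit. Since $\Pi$ may be chosen after $\tilde w$, one sparse dataset serves an entire search over architectures.

Step 1 can also be approximate. For any scores $\pi^\circ$, the function $\mathcal L(\pi)$ equals $\sum_Aw_AD_A(\pi^\circ,\pi)$ plus an explicit affine function of $\log\pi$ (Eq. (8)). One can store the affine part exactly. The proof of Theorem 3.3 then approximates the remaining sum within $1\pm\varepsilon$, with $\beta$ defined from $\pi^\circ$.

### 3.4 Selecting Queries Before Labeling

Suppose that the labeler makes successive maximal choices from $A$ as long as at least $r$ samples remain. Complete rankings correspond to $r=2$. Reporting the top $q$ of $K$ samples corresponds to $r=K-q+1$. Let $P_A^\pi$ be the distribution of the answer, and let $\mathcal I_A(\pi)$ be its Fisher information matrix with respect to $\log\pi$.

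**Theorem 3.5.** *Let $w$ be a design whose queries have at least $r$ samples. It has a reweighting $\tilde w$ of size $O\big(\varepsilon^{-2}rN\log^4(nN/\varepsilon)\big)$, where $N=\binom nr$, with $\sum_A\tilde w_A\approx_\varepsilon\sum_Aw_A$ and the following properties.*

*(a) For all scores $\pi,\pi'$,*
$$\sum_A\tilde w_A\,\mathrm{KL}(P_A^\pi\|P_A^{\pi'})\approx_\varepsilon\sum_Aw_A\,\mathrm{KL}(P_A^\pi\|P_A^{\pi'}).\tag{7}$$

*(b) For all scores $\pi$,*
$$(1-\varepsilon)\sum_Aw_A\mathcal I_A(\pi)\preceq\sum_A\tilde w_A\mathcal I_A(\pi)\preceq(1+\varepsilon)\sum_Aw_A\mathcal I_A(\pi).$$

*(c) For all scores $\pi$ and every total order $\sigma$ of $[n]$, with induced answers $\sigma_A$,*
$$\sum_A\tilde w_A\log\frac1{P_A^\pi(\sigma_A)}\approx_\varepsilon\sum_Aw_A\log\frac1{P_A^\pi(\sigma_A)}.$$

The proof is in Appendix E. The design $\tilde w$ is the one from Theorem 3.2, so its construction uses only $w$, $r$ and $\varepsilon$. For example, if $w$ is uniform on all $K$-sets, the loads are equal and the sampling is uniform.

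Multiplying (b) on both sides by a Jacobian transfers it to any differentiable model, at every parameter value. Averaging (c) over $\sigma$ shows that the expected training loss is preserved under every random utility model for the labeler.

Rankings are often treated as mere sequences of maximal choices. For label-free design, however, the two kinds of feedback differ sharply. Complete rankings need $\tilde O(n^2/\varepsilon^2)$ distinct queries, whereas maximal choices can need all $\binom nK$, as Theorem 3.6 shows.

### 3.5 Computational Complexity

The loads in (4) solve the Eisenberg-Gale program of a linear Fisher market, with $r$-sets as buyers and queries as goods. They can be computed exactly, with a number of arithmetic operations polynomial in the number of pairs $(A,I)$ [Orlin 2010].

Appendix C also describes a one-pass substitute. For $r=2$ it takes $O(K^2m\log m)$ operations and increases $T$ by a factor $O(\log m)$. Applying the exact rule to its output removes this factor from the final size. For Rule (b), the numbers $\rho_A$ can be computed in time nearly linear in $K^2m$ [Spielman and Srivastava 2011].

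These costs, and that of computing $\pi^*$, are paid once. Afterwards, a full gradient of $\tilde{\mathcal E}$ takes $n$ forward and backward passes of the model and $O(KM)$ further operations.

### 3.6 Lower Bounds

**Theorem 3.6.**

*(a) For $2\le r\le K\le n$, there is a design with $\binom{n-K+r}{r}$ queries of size $K$ such that every reweighting satisfying (7) retains all of them.*

*(b) Let $3\mid n$ and $\varepsilon\le1/4$. There is a design of triples for which every reweighting satisfying (7) with $r=2$ has size $\Omega(n^2\min\{n,\varepsilon^{-2}\})$. There is also a dataset of triples, satisfying Assumption 3.1, for which the same bound holds for (6).*

The proof is in Appendix F. One might still hope to do better with a different kind of summary, or with several rounds as in ADMM. To examine this, let one party hold $\mathcal D$ and another hold a finite model $\Pi$. They may exchange any number of messages, after which the second party outputs some $\hat\pi\in\Pi$.

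**Theorem 3.7.** *Let $\kappa\ge1$ and $\beta_0\ge5\kappa$, and let $n$ be sufficiently large. Suppose that a randomized protocol achieves $\mathcal E(\hat\pi)\le\kappa\min_\Pi\mathcal E$ with probability at least $2/3$, for every finite nonempty $\Pi$ and every pairwise dataset satisfying Assumption 3.1 with $\beta\le\beta_0$. Then it communicates $\Omega(n\min\{\beta_0/\kappa,n\})$ bits in the worst case.*

The proof is in Appendix G. For pairwise data and constant $\varepsilon$, Algorithm 1 sends $\tilde O(n\min\{\beta,n\})$ numbers in one message. Over arbitrary models, this is optimal up to logarithms and numerical precision. A method that exchanges $\tilde O(n)$ bits per round needs $\tilde\Omega(\min\{\beta,n\})$ rounds to give the same guarantee.

## 4 CONCLUSION

The exponential growth of the number of queries with $K$ need not enter the regression step. One featureless fit reduces a strongly connected dataset to $\tilde O(n\min\{\beta,n\}/\varepsilon^2)$ queries, with a guarantee for every model. When queries are chosen before labeling, the worst-case exponent is one more than the number of samples left unranked.

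We have not determined whether the logarithmic factors are needed, or the optimal joint dependence on $\beta$ and $\varepsilon$. Adaptive designs that reduce the number of labels, and an experimental comparison with ADMM, are left for future work.

## APPENDICES

## A IMPORTANCE SAMPLING AND CHAINING

Both upper bounds use the following standard argument. Sample $M\ge3$ queries as in (1). For a nonnegative set function $g$, put $x(g)=\big(\sqrt{u_kg(A_k)}\big)_{k\le M}$.

**Lemma A.1.** *Let $\mathcal G$ be a family of nonnegative set functions with $\langle w,g\rangle\le1$, and let $\Gamma\in[1/M,1]$. Suppose that, for every outcome of the draws:*

*(i) $\|x(g)\|_\infty^2\le\Gamma$ for all $g\in\mathcal G$;*

*(ii) for each $t\in[1/M,\sqrt\Gamma]$, the set $x(\mathcal G)$ is covered by at most $e^{\Gamma/t^2}$ sets of $\ell_\infty$-diameter at most $t$.*

*Then, with $\alpha=\sqrt\Gamma\log M$,*
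$$\Xi:=\mathbb E\sup_{g\in\mathcal G}|\langle\tilde w-w,g\rangle|\le C(\alpha+\alpha^2).$$

*Proof.* Fix the draws. Let $y(g)$ be the coordinatewise square of $x(g)$, and let $Q=\sup_g\langle\tilde w,g\rangle=\sup_g\|x(g)\|_2^2$. By (i), $\|y(g)\|_2\le\sqrt{\Gamma Q}$. If $\|x(g)-x(g')\|_\infty\le t$, then
$$\|y(g)-y(g')\|_2\le t\,\|x(g)+x(g')\|_2\le2t\sqrt Q.$$

Let $\xi$ be a vector of independent random signs. Apply Dudley's entropy bound [Ledoux and Talagrand 1991] down to $t=1/M$, and bound the remainder by Cauchy-Schwarz:
$$\mathbb E_\xi\sup_g|\xi^\top y(g)|\le C\sqrt Q\left(\sqrt\Gamma+\frac1{\sqrt M}+\int_{1/M}^{\sqrt\Gamma}\frac{\sqrt\Gamma}{t}\,dt\right)\le C\alpha\sqrt Q.$$
Since $\mathbb EQ\le1+\Xi$, symmetrization gives $\Xi\le C\alpha\sqrt{1+\Xi}$. By (i), $\Xi$ is finite, and the claim follows. ∎

If $\alpha$ is a small enough constant multiple of $\varepsilon$, Markov's inequality shows that the supremum is at most $\varepsilon$ with probability at least $0.95$.

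## B PROOF OF LEMMA 3.1

Let $a_i$ be the number of observations in which $i$ is chosen. For any scores $\pi^\circ$, expanding the divergences gives
$$\mathcal L(\pi)-\mathcal L(\pi^\circ)=\sum_Aw_AD_A(\pi^\circ,\pi)+\sum_i\left(\sum_{A\ni i}w_A\frac{\pi_i^\circ}{\pi^\circ(A)}-a_i\right)\log\frac{\pi_i}{\pi_i^\circ}.\tag{8}$$
The term in parentheses is the derivative of $\mathcal L$ in $\log\pi_i$ at $\pi^\circ$. It vanishes when $\pi^\circ=\pi^*$, which proves (2).

For (3), put $x_i=\pi_i'/\pi_i$ and $\mu=\pi'(A)/\pi(A)$. Since $\min\{a,b\}=a-(a-b)^+$, the minimum in (3) equals
$$\sum_{i\in A}\pi_i(x_i-s)^+-\pi(A)(\mu-s)^+.$$
This vanishes for $s\le s_0:=\min_{i\in A}x_i$. For $x\ge s_0$,
$$\int_{s_0}^\infty(x-s)^+\frac{ds}{s^2}=\frac x{s_0}-1-\log\frac x{s_0}.$$
The affine terms cancel. What remains is $\pi(A)\log\mu-\sum_{i\in A}\pi_i\log x_i$, which equals $\pi(A)D_A(\pi,\pi')$. ∎

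## C PROOF OF THEOREM 3.2

**Loads.** At the optimum all loads are positive. A query gives positive shares only to its least loaded subsets, since otherwise moving a little weight would increase the objective. Hence
$$\sum_A\frac{w_A}{\min_{I\subseteq A}d_I}=\sum_{A,I}\frac{z_{A,I}}{d_I}\le N,$$
and so $N\le T\le2N$. By (1) and (4),
$$u_k\le\eta\,d_I\qquad\text{for every $r$-set }I\subseteq A_k.\tag{9}$$

Let $\mathcal G$ consist of the functions $g=g_{S,v}$ with $\langle w,g\rangle\le1$. Each is monotone under inclusion, so
$$\sum_Id_Ig(I)=\sum_{A,I}z_{A,I}\,g(I)\le\langle w,g\rangle\le1.\tag{10}$$
We verify the conditions of Lemma A.1 with $\Gamma=Cr\eta\log^2(nM)$. Our final choice of $M$ ensures $\eta\le\Gamma\le1$.

**Condition (i).** We claim that $g(A)\le\sum_{I\subseteq A}g(I)$. Suppose that $g(A)>0$. Choose numbers $f_{ij}\ge0$, for $i,j\in A\cap S$, with total $g(A)$, row sums at most $v_i^+$ and column sums at most $v_j^-$. Every $r$-set $I\subseteq A\cap S$ has $g(I)\ge\sum_{i,j\in I}f_{ij}$. Every pair in $A\cap S$ lies in such a set, which proves the claim. By (9) and (10), $u_kg(A_k)\le\eta$.

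**Condition (ii): rounding.** Fix the draws, $t\in[1/M,1]$ and $g=g_{S,v}\in\mathcal G$. Put $\lambda=\log(16M)$ and $h=t^2/(36\lambda)$. Say that draw $k$ has *class* $j\in\mathbb Z$ if $2^{j-1}<u_k\le2^j$.

For each of the at most $M$ nonempty classes, let $h_j=2^{-j}h$. Round each $v_i$ to an adjacent multiple of $h_j$, independently and without bias, and call the result $v_{(j)}$. Rounding never reverses a sign, and it leaves zeros unchanged.

Let $k$ have class $j$, and let $X=v_{(j)}^\pm(A_k)/h_j$ for either sign. Its mean is $\mu=v^\pm(A_k)/h_j$. It is a sum of independent variables, each within $1$ of its mean, and its variance is at most $\mu$. By Bernstein's inequality, $|X-\mu|\le\sqrt{2\mu\lambda}+\lambda$ except with probability $2e^{-\lambda}$.

This bound implies $|\sqrt X-\sqrt\mu|\le3\sqrt\lambda$. Indeed, if $\mu\ge\lambda$, divide it by $\sqrt\mu$; otherwise both $X$ and $\mu$ are at most $4\lambda$. A union bound over the $2M$ choices shows that, with probability at least $3/4$,
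$$\Big|\sqrt{u_k\,g_{S,v_{(j)}}(A_k)}-\sqrt{u_k\,g(A_k)}\Big|\le3\sqrt{\lambda h}=\frac t2\tag{11}$$
for every $k$, where $j$ is the class of $k$.

**Condition (ii): discarding entries.** Call a pair $(j,I)$ *active* if $I$ is an $r$-subset of $S\cap A_k$ for some draw $k$ of class $j$, and $v_{(j)}$ takes both signs on $I$. Apply Markov's inequality to whichever of $v_{(j)}^\pm(I)$ has the smaller mean. It shows that $(j,I)$ is active with probability at most $g(I)/h_j$.

By (9), only classes with $2^j<2\eta d_I$ can be active for $I$. Summing this geometric series and using (10), the expected number of active pairs is at most
$$\sum_I\frac{4\eta\,d_I\,g(I)}h\le\frac{4\eta}h.$$
With probability at least $1/2$, there are thus at most $8\eta/h$ active pairs. Fix a rounding for which both this bound and (11) hold.

Let $S_j$ be the union of the sets $I$ with $(j,I)$ active. Let $\bar v_{(j)}$ equal $v_{(j)}$ on $S_j$ and vanish elsewhere. For every $k$ of class $j$,
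$$g_{S_j,\bar v_{(j)}}(A_k)=g_{S,v_{(j)}}(A_k).\tag{12}$$
The left side is at most the right side, so suppose that the right side is positive. Any nonzero entry of $v_{(j)}$ in $A_k$ can then be joined with an entry of the opposite sign, and with $r-2$ further elements of $A_k\cap S$, to form an active set. Thus $S_j$ contains all nonzero entries in $A_k$, and $|A_k\cap S_j|\ge r$. This proves (12).

**Condition (ii): counting.** By (i) and (11), the value in (12) is at most $4/u_k<(8/h)h_j$. Truncating the magnitudes of the entries of $\bar v_{(j)}$ at $\lceil8/h\rceil h_j$ therefore leaves it unchanged. Indeed, the smaller of the two sums is unaffected, and the larger cannot fall below it.

Now record, for every $j$ and every $i\in S_j$, the class $j$, the index $i$, and the truncated entry divided by $h_j$. This list has at most $8r\eta/h$ items, each with at most $Mn(2\lceil8/h\rceil+1)$ possible values. By (11) and (12), it determines $x(g)$ within $t/2$ in every coordinate. The logarithm of the number of lists is at most $Cr\eta\log^2(nM)/t^2$, which proves (ii).

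**Conclusion.** Take $M=\lceil C\varepsilon^{-2}rT\log^4(nT/\varepsilon)\rceil$. By Lemma A.1, with probability at least $0.95$ we have $|\langle\tilde w-w,g\rangle|\le\varepsilon$ on $\mathcal G$. Since $g_{S,v}$ is positively homogeneous in $v$, this gives the relative bound whenever $\langle w,g\rangle>0$. If $\langle w,g\rangle=0$, then $\langle\tilde w,g\rangle=0$ as well.

Finally, (4) gives $u_k\le\eta W/N$. Hence $\sum_ku_k$ has mean $W$ and variance at most $\eta W^2/N$. By Chebyshev's inequality, it is within $\varepsilon W$ of $W$ with probability at least $0.95$. ∎

**One-pass loads.** Optimality of the shares was used only to bound $T$. As a substitute, process the $s$ queries of the support in order of decreasing weight. Let each query $A$ spend its weight raising its least loaded subsets to a common level $y_A$. The final loads within $A$ are at least $y_A$, and $w_A/y_A$ is the sum of $(\text{new}-\text{old})/\text{new}$ over the loads it raised.

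Fix $I$, and let $a$ be the largest weight of a query containing it. The first raise of $I$ contributes $1$ and brings its load to at least $a/N$. Each later raise contributes at most $\log(\text{new}/\text{old})$, and the final load is at most $sa$. Therefore $T\le N(2+\log(sN))$.

## D PROOF OF THEOREM 3.3

For (a), apply Theorem 3.2 with $r=2$ and $S=[n]$ to the design $w_A/\pi^*(A)$. Take $v=\pi-s\pi^*$ and integrate against $ds/s^2$. Lemma 3.1 then gives (6).

For (b), if $\varepsilon<1/m$ we keep all queries. If $\varepsilon\ge1/m$ and $\beta>n$, bound (b) follows from bound (a). So assume $\varepsilon\ge1/m$ and $\beta\le n$. Note that $n\le m$, because every sample is chosen at least once.

Write $\delta=\log(\pi/\pi^*)$ and $\operatorname{osc}_A\delta=\max_A\delta-\min_A\delta$, omitting the subscript when $A=[n]$. With $p=\pi_A^*$, define
$$f_A(\delta)=D_A(\pi^*,\pi)=\log\sum_{i\in A}p_ie^{\delta_i}-\sum_{i\in A}p_i\delta_i.$$
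Put $F=\sum_Aw_Af_A$ and $\tilde F=\sum_A\tilde w_Af_A$. Let $L$ be the Laplacian of the connected network (5), let $\|y\|_L^2=y^\top Ly$, and let $H(x)=\min\{x^2,|x|\}$.

**Lemma D.1.** *For all $\delta,\delta'\in\mathbb R^n$,*
$$\Big(\sqrt{f_A(\delta)}-\sqrt{f_A(\delta')}\Big)^2\le H\big(\operatorname{osc}_A(\delta-\delta')\big),\tag{13}$$
$$\sum_{i<j}c_{ij}H(\delta_i-\delta_j)\le10F(\delta).\tag{14}$$

*Proof.* The gradient of $f_A$ is $\pi_A-p$. By Pinsker's inequality, the derivative of $f_A$ in a direction $y$ has magnitude at most $\min\{1,\sqrt{f_A/2}\}\operatorname{osc}_Ay$. Thus both $f_A$ and $\sqrt{f_A}$ are $1$-Lipschitz with respect to $\operatorname{osc}_A$. Together with $(\sqrt a-\sqrt b)^2\le|a-b|$, this gives (13).

For (14), let $X=\delta_i-\sum_jp_j\delta_j$ with $i\sim p$, and let $a=\mathbb EH(X)$. Then $f_A=\log\mathbb Ee^X$. The inequality $e^x-1-x\ge H(x)/e$ gives $f_A\ge\log(1+a/e)$, which is at least $a/5$ for $a\le4$. For $a>4$, use $\mathbb EX^+=\mathbb E|X|/2\ge a/2$ to get
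$$\mathbb Ee^X\ge\mathbb Ee^{X^+}-1\ge e^{a/2}-1\ge e^{a/5}.$$
So $a\le5f_A$ in both cases. Since $\sqrt H$ is subadditive, $H(x-x')\le2H(x)+2H(x')$. Hence $\sum_{i<j}p_ip_jH(\delta_i-\delta_j)\le2a\le10f_A$. Multiply by $w_A$ and sum. ∎

**Total importance.** Choose vectors $z_i$ with $\|z_i-z_j\|^2=R_{ij}$, and let $z_A=\sum_ip_iz_i$. Since $p_i\ge1/\beta$, distinct $i,j\in A$ satisfy
$$R_{ij}\le2\|z_i-z_A\|^2+2\|z_j-z_A\|^2\le2\beta\sum_{l\in A}p_l\|z_l-z_A\|^2=2\beta\sum_{l<l'}p_lp_{l'}R_{ll'}.$$
Foster's identity $\sum_{i<j}c_{ij}R_{ij}=n-1$ now gives $T\le4\beta n$.

Weighted degrees are at most $m$, and nonzero conductances are at least $\beta^{-2}$. Hence $1/m\le\rho_A\le2\beta^2$, and $T\ge1$. The sampled weights are $u_k=\eta/\rho_{A_k}$.

**Slices.** For a width $\Delta\ge1$ and $a\in\mathbb Z$, let $\delta_i^{[a]}=\min\{(\delta_i-a\Delta)^+,\Delta\}$. For a fixed pair $i,j$, the differences $\delta_i^{[a]}-\delta_j^{[a]}$ have a common sign and sum to $\delta_i-\delta_j$. All but at most two of them belong to $\{0,\pm\Delta\}$. Their squares sum to at most $\Delta H(\delta_i-\delta_j)$. By (14),
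$$\sum_a\|\delta^{[a]}\|_L^2\le10\Delta F(\delta).\tag{15}$$
For $\Delta=1$, the squares sum to at least $H(\delta_i-\delta_j)/3$. Since $(y_i-y_j)^2\le R_{ij}\|y\|_L^2$ for every $y$,
$$H(\delta_i-\delta_j)\le30R_{ij}F(\delta).\tag{16}$$

**The family.** Let $\Lambda=20m\beta^2/\varepsilon$. Let $\mathcal G$ consist of the functions $A\mapsto f_A(\delta)/\Phi$, where $\varepsilon\le\operatorname{osc}\delta\le\Lambda$ and $\Phi$ is the least integer power of two with $\Phi\ge F(\delta)$.

All resistances are at most $n\beta^2$, so (16) gives $F(\delta)\ge\varepsilon^2/(30n\beta^2)$. Also $F(\delta)\le m\Lambda$. Thus $\Phi$ takes $O(\log m)$ values.

We verify Lemma A.1 with $\Gamma=C\eta\log m\log n$. By (13) with $\delta'=0$, and by (16), we have $u_kf_{A_k}(\delta)/\Phi\le30\eta$. This proves (i). It also proves (ii) for $t^2\ge30\eta$.

**Covering.** Let $t^2<30\eta$ and fix $\Phi$. Group the draws into $O(\log m)$ classes of the form $\rho/2<\rho_{A_k}\le\rho$. For one class, define $h>0$ by $H(h)=t^2\rho\Phi/(128\eta)$, and use slices of width $\Delta=\max\{1,3h\}$.

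Approximate each slice $y$ by the following perceptron procedure. Start from $\hat y=0$. While some ordered pair $i,j$ in a query of the class has $(y-\hat y)_i-(y-\hat y)_j>h$, update
$$\hat y\leftarrow\hat y+(h/\rho)\,L^\dagger(e_i-e_j),$$
where $L^\dagger$ is the pseudoinverse and $e_i$ is a standard basis vector. Each update lowers $\|y-\hat y\|_L^2$ by at least $2h^2/\rho-h^2R_{ij}/\rho^2\ge h^2/\rho$. By (15), the number of updates over all slices is at most
$$\frac{10\rho\Delta\Phi}{h^2}\le\frac{30\rho\Phi}{H(h)}=\frac{3840\,\eta}{t^2}.$$

Record the pair used in each update, with one bit marking the first update of a slice. This record determines all nonzero vectors $\hat y$.

To estimate $\delta_i-\delta_j$, move each $\hat y_i-\hat y_j$ to the point of $\{0,\pm\Delta\}$ within distance $h$ of it, if there is one, and sum over the slices. Such a point is unique because $\Delta\ge3h$. For a pair in a query of the class, all but two slices are recovered exactly, and those two have error at most $2h$ each.

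Two vectors $\delta,\delta'$ with the same $\Phi$ and the same record thus have $\operatorname{osc}_{A_k}(\delta-\delta')\le8h$ throughout the class. By (13), the squared difference of their $k$-th coordinates in $x(\mathcal G)$ is at most $(2\eta/\rho)\,64H(h)/\Phi=t^2$.

Over all classes, the logarithm of the number of records is at most $C\eta\log m\log n/t^2$. The choice of $\Phi$ is absorbed in this bound, since $t^2<30\eta$. This proves (ii).

Take $M$ as in bound (b). With probability at least $0.9$, two events hold: $\tilde F(\delta)\approx_{2\varepsilon}F(\delta)$ whenever $\varepsilon\le\operatorname{osc}\delta\le\Lambda$, and $\sum_A\tilde w_A\le20m$. The first follows from Lemma A.1, and the second from Markov's inequality.

**Small scales.** Let $p^{(s)}_i\propto p_ie^{s\delta_i}$. Taylor's formula gives
$$f_A(\delta)=\int_0^1(1-s)\operatorname{Var}_{p^{(s)}}(\delta)\,ds.$$
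If $\operatorname{osc}\delta\le\varepsilon$, this is within a factor $e^{\pm\varepsilon}$ of $\operatorname{Var}_p(\delta)/2$. Rescaling a nonconstant $\delta$ to oscillation $\varepsilon$ therefore changes $\tilde F/F$ by a factor between $e^{-4\varepsilon}$ and $e^{4\varepsilon}$. For constant $\delta$, both $F$ and $\tilde F$ vanish.

**Large scales.** Let $\gamma_A(\delta)=\max_A\delta-\sum_ip_i\delta_i$, and put $G=\sum_Aw_A\gamma_A$ and $\tilde G=\sum_A\tilde w_A\gamma_A$. We have $\gamma_A-\log\beta\le f_A\le\gamma_A$ and $\gamma_A\ge\operatorname{osc}_A\delta/\beta$. By connectivity, $G(\delta)\ge\operatorname{osc}\delta/\beta$.

For $\operatorname{osc}\delta\ge\Lambda$, both $|F-G|$ and $|\tilde F-\tilde G|$ are thus at most $20m\log\beta\le\varepsilon G$. It follows that $\tilde G/G=1+O(\varepsilon)$ at oscillation $\Lambda$. By homogeneity, the same holds at every larger oscillation, and so $\tilde F/F=1+O(\varepsilon)$ there too.

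We have proved (6) with $O(\varepsilon)$ in place of $\varepsilon$. Running the argument with $\varepsilon/C$ changes only the constants. ∎

## E PROOF OF THEOREM 3.5

Let $\tilde w$ satisfy Theorem 3.2. We use the classical exponential race. Give each sample $i\in[n]$ an independent exponential clock of rate $\pi_i$. Let $S_z$ be the set of samples whose clocks have not rung by time $z$.

The order in which the clocks of $A$ ring is a Plackett-Luce ranking. Hence $A\cap S_z$ passes through the successive choice sets. By the chain rule,
$$\mathrm{KL}(P_A^\pi\|P_A^{\pi'})=\sum_{B\subseteq A,\ |B|\ge r}\mathbf P(B\text{ is visited})\,D_B(\pi,\pi').$$
A visit to $B$ has expected duration $1/\pi(B)$. Therefore
$$\mathbf P(B\text{ is visited})=\pi(B)\int_0^\infty\mathbf P(A\cap S_z=B)\,dz.$$
Let $v_{z,s}$ equal $\pi'-s\pi$ on $S_z$ and vanish elsewhere. Substituting (3),
$$\mathrm{KL}(P_A^\pi\|P_A^{\pi'})=\mathbb E\int_0^\infty\!\!\int_0^\infty g_{S_z,v_{z,s}}(A)\,\frac{ds}{s^2}\,dz.$$
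The mixing measure is nonnegative and does not depend on $A$. Integrating the conclusion of Theorem 3.2 against it proves (a).

The other two parts follow from (7) alone. For (b), put $\pi_i'=\pi_ie^{\lambda x_i}$, divide by $\lambda^2/2$, and let $\lambda\to0$. The term for $A$ tends to $x^\top\mathcal I_A(\pi)x$.

For (c), give the sample in position $j$ of $\sigma$ the score $\lambda^{-j}$ in the first argument of (7), and let $\lambda\to\infty$. The answer distribution tends to a point mass at $\sigma_A$, so the divergence tends to $-\log P_A^{\pi'}(\sigma_A)$. ∎

## F PROOF OF THEOREM 3.6

By Appendix E, any reweighting that satisfies (7) also satisfies Theorem 3.5(c).

**Part (a).** Fix a set $B$ of $K-r$ samples. Give unit weight to $B\cup I$ for every $r$-set $I$ disjoint from $B$.

Fix one such $I$. Let $\sigma$ list $B$ first, then the samples outside $B\cup I$, and then $I$. Give the samples of $I$ score $1$. Give every other sample the score $\lambda^{n+1-j}$, where $j$ is its position in $\sigma$.

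Let $\lambda\to\infty$. The loss on $B\cup I$ tends to $\log r$. In any other query, all $K-r+1$ chosen samples lie outside $I$, and each has at least $\lambda$ times the score of every other remaining sample. The loss on that query tends to $0$. Hence $\tilde w_{B\cup I}\ge1-\varepsilon>0$.

**Part (b).** Partition $[n]$ into sets $U,V_1,V_2$ of size $k=n/3$, and put $V=V_1\cup V_2$. The queries are the $k^3$ triples with one sample in each part. For $c\in U$ and $S\subseteq V$, let
$$\chi_{c,S}(A)=\mathbb 1[c\in A,\ A\cap S\ne\emptyset].$$
In each of the two settings, we find weights $y$ proportional to $\tilde w$ such that
$$\langle y,\chi_{c,S}\rangle\approx_{2\varepsilon}\sum_A\chi_{c,S}(A)\qquad\text{for all }c\text{ and }S.\tag{17}$$

*Designs.* Use unit weights and take $y=\tilde w$. Order the samples as $U\setminus\{c\}$, $c$, $S$, $V\setminus S$. Give score $e^\lambda$ to $(U\setminus\{c\})\cup S$ and score $1$ to the rest. As $\lambda\to\infty$, the loss on $A$ divided by $\lambda$ tends to $\chi_{c,S}(A)$. This gives (17).

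*Datasets.* Take an integer $b\ge8k^3/\varepsilon$. In each triple, let the member of $U$ be chosen $b$ times and each other member once. Assumption 3.1 holds, and $\pi^*$ equals $b$ on $U$ and $1$ on $V$. Put $y=\tilde w/(b+2)$.

Multiply $\pi^*$ by $e^\lambda$ on a set $Z$, and let $\lambda\to\infty$. Then $D_A(\pi^*,\pi)/\lambda$ tends to $\pi_A^*(A\setminus Z)\,\mathbb 1[A\cap Z\ne\emptyset]$. With $Z=V$, (6) gives $\sum_Ay_A\le2k^3$. With $Z=(U\setminus\{c\})\cup S$, the limit is within $2/b$ of $\chi_{c,S}(A)$. The two sides of (17) therefore differ by at most $\varepsilon\sum_A\chi_{c,S}(A)+8k^3/b$. This proves (17) for nonempty $S$, and the empty case is trivial.

*Counting.* Fix $c$, and arrange the weights $y$ of the triples containing $c$ in a matrix $Y$ indexed by $V_1\times V_2$. For $S_1\subseteq V_1$ and $S_2\subseteq V_2$, apply (17) to $S_1$, $S_2$ and $S_1\cup S_2$. Inclusion-exclusion gives
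$$\Big|\sum_{i\in S_1,\,j\in S_2}(Y_{ij}-1)\Big|\le6\varepsilon k^2.$$
Consequently $\sum_i|\sum_j(Y_{ij}-1)\xi_j|\le24\varepsilon k^2$ for every sign vector $\xi$.

Average over $\xi$, using Khintchine's inequality $\mathbb E|a^\top\xi|\ge\|a\|_2/\sqrt2$. The Euclidean norms of the rows of $(Y_{ij}-1)$ sum to at most $34\varepsilon k^2$. At least half of these rows thus have norm at most $68\varepsilon k$.

By (17), every row of $Y$ has sum at least $k/2$. If one of the rows just selected has $s$ nonzero entries in $Y$, Cauchy-Schwarz gives $k/2\le s+68\varepsilon k\sqrt s$. Hence $s\ge\min\{k/4,(272\varepsilon)^{-2}\}$. Summing over these rows and over $c$ completes the proof. ∎

## G PROOF OF THEOREM 3.7

We reduce from set disjointness. Deciding with probability $2/3$ whether two subsets of an $s$-element set intersect requires $\Omega(s)$ bits, for any number of rounds [Kalyanasundaram and Schnitger 1992].

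**Samples.** Put $b=\lfloor\beta_0\rfloor-1$ and $k=\lfloor\min\{b/(3\kappa),(n-1)/17\}\rfloor$. Then $k\ge1$ and $k=\Omega(\min\{\beta_0/\kappa,n\})$.

Form $\lfloor(n-1)/(17k)\rfloor$ disjoint blocks. Each has $k$ *high* samples and $16k$ *low* samples, the latter indexed by $[k]\times[16]$. One further high sample serves as a hub, and any remaining samples are low. Let $U$ be the set of high samples other than the hub, so that $|U|\ge(n-1)/34$.

There are $2^k$ words in $[16]^k$ with pairwise Hamming distance at least $k/2$. Indeed, a greedy choice excludes at most $2^k16^{k/2}=8^k$ words at each step. Index these words by $z\in\{0,1\}^k$. For $u\in U$, let $N_u(z)$ be the graph of the word indexed by $z$, viewed as a set of $k$ low samples in the block of $u$.

**The dataset.** The first party holds strings $x_u\in\{0,1\}^k$ for $u\in U$. It compares each $u$ with the samples of $N_u(x_u)$, and the hub with every low sample. In each compared pair, the high sample wins $b$ times and the low sample wins once.

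Assumption 3.1 holds. The scores equal to $b$ on high samples and $1$ on low samples match all empirical frequencies, so they are optimal. Thus $\beta=b+1\le\beta_0$.

**The model.** The second party holds strings $y_u\in\{0,1\}^k$, which we may assume are not all zero. For each $u$ and each $z$ that intersects $y_u$, it places a vector $\pi^{u,z}$ in $\Pi$. This vector is $\pi^*$ multiplied by $e^{-\lambda}$ on $Z=\{u\}\cup N_u(z)$. The construction does not depend on $x$.

As $\lambda\to\infty$, the ratio $\mathcal E(\pi^{u,z})/\lambda$ tends to the number of observations whose winner is in $Z$ and whose loser is not. There are two cases.

- If $z=x_u$, only wins by low samples count. Each of the $k$ low samples in $Z$ has at most $k$ opponents other than $u$. The limit is at most $k^2$.
- If $z\ne x_u$, at least $k/2$ opponents of $u$ lie outside $Z$. The limit is at least $bk/2\ge\frac32\kappa k^2$.

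There are finitely many inputs. We can thus fix $\lambda$ so that, for every input, each vector of the second kind has more than $\kappa$ times the excess loss of each vector of the first kind.

**The reduction.** The set $\Pi$ contains a vector of the first kind if and only if $x_u$ intersects $y_u$ for some $u$. When it does, a successful run of the protocol outputs such a vector. The second party sends the index $(u,z)$ of its output, and the first party tests whether $z=x_u$.

This decides disjointness on $k|U|=\Omega(nk)$ elements, with $O(k+\log n)$ additional bits. For large $n$, the protocol must therefore use $\Omega(nk)=\Omega(n\min\{\beta_0/\kappa,n\})$ bits. ∎
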